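# Nearly Optimal Distributed Optimization over Unknown Time-Varying Graphs with Randomly Placed Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that minimize a strongly convex average of smooth convex functions on $\mathbb R^p$, with condition number $\kappa$. They communicate over an unknown sequence of undirected graphs whose mixing matrices contract disagreement by a factor $1-1/\chi$ every $B$ rounds. In the worst case, first order methods need order $B\chi\sqrt\kappa$ rounds per digit of accuracy. We show that $B(\chi+\sqrt{\chi\kappa})$ rounds suffice, with high probability and up to polylogarithmic factors, if the functions are assigned to the agents uniformly at random and independently of the graphs. The functions need not be similar and the graphs need not change slowly. This result uses long messages. If the graph changes only every second round and arithmetic is exact, messages of $\max\{2p,p+n\}$ real numbers suffice, at a subpolynomial cost in rounds. A lower bound for zero-respecting methods matches both results up to these factors.

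## I. Introduction

Sensor and vehicle networks often have to fit a common model without a fusion center. Their links appear and disappear because of fading and motion, and the number of communication rounds largely determines how long the task takes. The mechanism that breaks a link usually has nothing to do with the measurements stored at its endpoints. This paper determines how much that independence is worth.

We study the problem

$$\min_{x\in\mathbb R^p}\ F(x)=\frac1n\sum_{j=1}^n f_j(x),\tag{1}$$

where each agent knows one function. The $f_j$ are convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The network has inverse spectral gap $\chi$ over windows of $B$ rounds.

On a fixed graph, Scaman et al. [1] showed that accelerated dual ascent attains the optimal $\sqrt{\chi\kappa}\log(1/\epsilon)$ rounds. On time-varying graphs, linear convergence was obtained by DIGing [2] and by the dual method PANDA of Maros and Jaldén [3]. Motivated by [1], the latter authors left the analysis of an accelerated version open. Accelerated methods were later found [4], [5], but they need $\chi\sqrt\kappa\log(1/\epsilon)$ rounds for $B=1$. Kovalev et al. [4] proved this optimal, even with messages of arbitrary length; see also [6]. Better rates have been sought by limiting how fast the graph changes [7], [8], or by assuming that the functions have similar Hessians [9].

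The lower bound in [4] uses a network that is arranged around the data. It keeps the holders of one half of a hard function away from the holders of the other half. In the experiments of [3], by contrast, the data and the link failures are drawn independently.

In this paper we keep the network assumption of [3] and let both the graphs and the functions be arbitrary. We assume that the assignment of functions to agents is random. Up to polylogarithmic factors, the worst-case number of rounds for zero-respecting methods is then

$$B\big(\chi+\sqrt{\chi\kappa}\big)\log(1/\epsilon).$$

This improves on the optimal rate for arbitrary placements by a factor of order $\sqrt{\min\{\chi,\kappa\}}$. For $B=1$ and $\kappa\ge\chi$ it is the fixed-graph rate of [1]. We also give a version with short messages, which needs links that last two rounds and exact arithmetic.

Randomly partitioned data have been exploited before when a server is available [10], [11]. The closest idea is the sample reuse of Jin et al. [12], on which our outer loop is based. There, a sampled function can be consulted as often as desired. In a time-varying network, an agent that has just been consulted may stay out of reach for order $B\chi$ rounds, and nobody knows which agents will be reachable next. Most of our work goes into this difficulty.

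Section II develops the method and Section III states the results. Section IV divides the proof into six statements and Section V concludes. The Appendix contains all proofs.

## II. Algorithm and algorithm intuition

Let agent $i\in\mathcal V=\{1,\dots,n\}$ hold $f_{\pi(i)}$, where $\pi$ is a random permutation. An average over the whole network costs about $B\chi$ rounds. We aim to use the same amount of time to minimize

$$\frac1n\sum_i\psi_i(x),\qquad \psi_i(x)=f_{\pi(i)}(x)+\frac\lambda2\|x-c\|^2,\tag{2}$$

with $\lambda\approx L/\chi$. An accelerated proximal point method [13] needs only about $1+\sqrt{\kappa/\chi}$ such solutions per digit.

**Queries.** Since $\pi$ is random, whichever agents happen to be reachable hold a random sample of the functions. Given a set $S$ of agents, called a *class*, a *query of size $b$* returns

$$\mathrm{Query}_b(u,y)=\sum_{i\in S}\alpha_i\big(\nabla\psi_i(u)-\nabla\psi_i(y)\big),\qquad \sum_i\alpha_i=1,\quad \sum_i\alpha_i^2\le\frac1b .\tag{3}$$

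The weights may depend on the graphs and may be negative, but they must not depend on $\pi$.

To keep the samples fresh, successive queries use disjoint random classes. We will see that a query of size $b$ to a class of density $d$ costs about $b/d$ windows. The densities sum to at most one, so the best total cost is $(\sum\sqrt b)^2$. We therefore need a solver for (2) whose query sizes satisfy $\sum\sqrt b\approx\sqrt{L/\lambda}$. Neither single samples nor batches of equal size give this in the usual variance reduced methods.

**A single pass.** For a state $s=(y,z)$, write Nesterov's step as

$$x(s)=\frac{y+\tau z}{1+\tau},\qquad m(s)=\frac{\tau y+z}{1+\tau},\qquad \mathrm{Step}_{\tau,\lambda}(s,g)=\Big(x(s)-\frac{\tau^2}{\lambda}g,\ m(s)-\frac\tau\lambda g\Big).$$

Given an integer $\rho$ and an estimate $g$ of the gradient at $y$, define

$$\mathrm{Run}_0(s,g)=\mathrm{Step}_{\tau,\lambda}\big(s,\ g+\mathrm{Query}_1(x(s),y)\big),$$

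and recursively

$$\begin{aligned}
s'&=\mathrm{Run}_j(s,g),\\
s''&=(y'',z'')=(1-1/\rho)\,s'+s/\rho,\\
\mathrm{Run}_{j+1}(s,g)&=\mathrm{Run}_j\big(s'',\ g+\mathrm{Query}_{4^j\rho^4}(y'',y)\big).
\end{aligned}\tag{4}$$

The estimator is nested as in [14]. The pull back towards $s$ is the negative momentum of [15], applied here to the whole state and at every dyadic time scale. It pays for the variance of the query that follows it. Over the queries of $\mathrm{Run}_J$,

$$\Sigma_J\triangleq\sum\sqrt b=2^J(1+J\rho^2/2).$$

**Cross-fitting.** The output of a run is accurate for the functions it did not sample. We have no such guarantee for those it did sample, and we cannot revisit them. Borrowing an idea from statistics [16], we make several runs and let each used agent evaluate its gradient at a point computed without it.

Take $Q^2$ disjoint *blocks* $S_{r,q}$, $1\le r,q\le Q$. Each block consists of one class for every query of $\mathrm{Run}_J$. With $\Sigma=Q^2\Sigma_J$, the class of a query of size $b$ has $\lfloor n\sqrt b/(4\Sigma)\rfloor$ agents. Hence at most $n/4$ agents belong to blocks.

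We compute a point $x_H$ for every $H\subseteq\{1,\dots,Q\}$, starting from $x_\emptyset=c$. For $|H|=r\ge1$, put

$$q^*=\max H,\qquad P_q=\bigcup_{r'<r}S_{r',q},\qquad U_H=\mathcal V\setminus\bigcup_{q\in H}P_q,$$

$$g_i=\begin{cases}\nabla\psi_i(x_{H\setminus q}),& i\in P_q,\ q\in H,\\[2pt]
\dfrac{n}{|U_H|}\nabla\psi_i(x_{H\setminus q^*})-\displaystyle\sum_{q\in H}\frac{|P_q|}{|U_H|}\nabla\psi_i(x_{H\setminus q}),& i\in U_H.\end{cases}\tag{5}$$

The run for $H$ starts at $x_{H\setminus q^*}$ with the average of the $g_i$ as its gradient estimate.

**Forgetting.** As in [12], a small perturbation of a very accurate solution of (2) erases its dependence on $\pi$. The same placement is then random again for the next center $c$. We use the coordinatewise rounding $\mathrm{rd}(x;h)=h\lfloor x/h+u\rfloor$, with a fresh uniform $u\in[0,1)^p$. It preserves zeros and moves a point by at most $h\sqrt p$. With a common $u$, two points $x,x'$ are rounded differently with probability at most $\sqrt p\,\|x-x'\|/h$.

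**Parameters.** Fix an accuracy $\epsilon$ and a failure probability $\omega$, both in $(0,1/3)$. Let

$$\ell=\big\lceil C_0\ln\big(npB\kappa\ln(1/\epsilon)/\omega\big)\big\rceil,$$

where $C_0$ is a large absolute constant. We will take $\rho=\ell$ or $\rho=\lceil e^{\sqrt\ell}\rceil$. Let $J$ be the largest integer with $\rho^{10}4^J\le\chi$, and set

$$\tau=\rho2^{-J},\quad \lambda=L\min\{1,64\tau^2\},\quad Q=\Big\lceil\frac{2\ell}{\ln\rho}\Big\rceil,\quad \mu'=\frac{\lambda\mu}{\lambda+\mu},\quad \sigma=\sqrt{\frac{\mu'}{2\lambda}},$$

$$R_0=\max_j\frac{\|\nabla f_j(0)\|}{\mu},\qquad R_t=R_0(1-\sigma/4)^{t/2},\qquad K=\Big\lceil\frac8\sigma\ln\frac1{\sigma\epsilon}\Big\rceil .$$

The agents find $R_0$ by forwarding maxima. The solution $x^\star$ of (1) satisfies $\|x^\star\|\le R_0$, so we may assume $R_0>0$.

> **Algorithm 1.** Agent 1 sets $s_0=(0,0)$ and performs all roundings. For $t=0,\dots,K-1$:
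>
> 1. With $s_t=(y_t,z_t)$, agent 1 sets $c=(y_t+\sigma z_t)/(1+\sigma)$ and draws disjoint classes of the prescribed sizes uniformly at random. Both are forwarded to all agents.
> 2. For each nonempty $H$, in order of increasing size:
>    - compute $g_H=\mathrm{rd}\big(\frac1n\sum_ig_i;\ e^{-3\ell}\lambda R_t\big)$ from (5);
>    - execute $\mathrm{Run}_J\big((x_{H\setminus q^*},x_{H\setminus q^*}),g_H\big)$ on the block $S_{|H|,q^*}$;
>    - forward the first component $x_H$ of the result to all agents.
> 3. Agent 1 sets $\tilde x=\mathrm{rd}\big(x_{\{1,\dots,Q\}};\ \sigma R_t/(2\sqrt p)\big)$ and $s_{t+1}=\mathrm{Step}_{\sigma,\mu'}\big(s_t,\lambda(c-\tilde x)\big)$.
>
> The output $y_K$ is forwarded to all agents. If $\tau>1/8$, the classes and step 2 are omitted, and $c-\nabla F(c)/L$ replaces $x_{\{1,\dots,Q\}}$.

## III. Convergence rate

In round $k$, each agent broadcasts one message to its neighbors in an undirected graph $\mathcal G(k)=(\mathcal V,\mathcal E(k))$. The agents know their own indices and the constants $n,B,\delta,L,\mu$. They do not know the graphs. The first assumption is that of [2], [3].

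**Assumption 1 (Mixing matrix sequence).** There are matrices $W(k)\in\mathbb R^{n\times n}$, an integer $B\ge1$ and a number $\delta\in[0,1)$ with the following properties.

- (P1) $w_{ij}(k)=0$ whenever $i\ne j$ and $(i,j)\notin\mathcal E(k)$.
- (P2) $W(k)\mathbf 1=\mathbf 1$ and $\mathbf 1^TW(k)=\mathbf 1^T$.
- (P3) $\|W(k+B-1)\cdots W(k)-\frac1n\mathbf 1\mathbf 1^T\|_2\le\delta$ for all $k\geq 0$.

We put $\chi\triangleq\min\{n,1/(1-\delta)\}$. Capping $\chi$ at $n$ only strengthens the upper bounds.

**Assumption 2 (Strong convexity and smoothness).** Every $f_j$ is convex with $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex.

**Assumption 3 (Random placement).** The permutation $\pi$ is uniform and independent of the graphs and mixing matrices.

The permutation is drawn once, and functions never move between agents. Assumption 3 also covers i.i.d. local functions that are independent of the network, by conditioning on their unordered collection.

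**Theorem 1 (Rounds).** *Let Assumptions 1–3 hold and take $\rho=\ell$. Algorithm 1 can be implemented in*

$$\ell^{O(1)}\,B\big(\chi+\sqrt{\chi\kappa}\big)\ln(1/\epsilon)$$

*rounds, with messages of at most $n\,e^{O(\ell/\ln\ell)}$ labeled vectors of $\mathbb R^p$. With probability at least $1-\omega$, its output satisfies $\|y_K-x^\star\|\le\epsilon R_0$.*

For short messages we ask that a link last long enough to carry a request and a reply.

**Assumption 4 (Paired rounds).** $\mathcal G(2k)=\mathcal G(2k+1)$ for all $k$.

**Theorem 2 (Short messages).** *Let Assumptions 1–4 hold and take $\rho=\lceil e^{\sqrt\ell}\rceil$. In exact real arithmetic, the accuracy guarantee of Theorem 1 is attained in*

$$e^{O(\sqrt\ell)}\,B\big(\chi+\sqrt{\chi\kappa}\big)\ln(1/\epsilon)$$

*rounds, with messages of at most $\max\{2p,p+n\}$ real numbers.*

For $p\ge n$ this is the message length of DIGing, and twice that of PANDA.

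Following [17], call a method *zero-respecting* if an agent can make a coordinate of a vector in $\mathbb R^p$ nonzero only after it was nonzero in a vector received from a neighbor or from its oracle. The oracle returns the gradient of the local function or of its conjugate. Randomization, unlimited oracle calls and unlimited messages are allowed. This class contains the methods considered in [4] and both implementations of Algorithm 1.

**Theorem 3 (Lower bounds).** *Let $n\ge8$ be a multiple of $4$, and let $B\ge1$, $\kappa\ge2$ and $\epsilon\le(3n\kappa)^{-16}$. There is a graph sequence satisfying Assumptions 1 and 4, with $1/(1-\delta)=8n$, for which the following hold.*

*(a) There are $L$-smooth, $\mu$-strongly convex quadratics in dimension $O(\sqrt\kappa\ln(1/\epsilon))$ such that, under Assumption 3, any zero-respecting method that reaches accuracy $\epsilon R_0$ with probability above $7/8$ needs*

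$$\Omega\Big(B\big(\chi/\ln\chi+\sqrt{\chi\kappa}\big)\ln(1/\epsilon)\Big)\ \text{rounds}.$$

*(b) For other such quadratics and a fixed placement, it needs $\Omega(B\chi\sqrt\kappa\ln(1/\epsilon))$ rounds.*

Part (a) shows that the dependence on $B,\chi,\kappa$ in Theorems 1 and 2 is essentially optimal in the worst case over graph sequences. Part (b) is the bound of [4], adapted to paired rounds. It shows that the gain comes from Assumption 3 rather than Assumption 4.

## IV. Proof outline

We condition on the graphs and mixing matrices throughout. By the choice of $C_0$, the numbers $n,p,B,\kappa,K,1/\omega$ are at most $e^{\ell/100}$, and $\ell$ exceeds any absolute constant we need. When $\tau\le1/8$, writing $M=2L$,

$$J\le\rho/2,\quad Q\le\rho,\quad 2^Q\le e^{\ell/2},\quad \Sigma\le\rho^52^J,\quad \rho^{10}4^J\le n,\quad \frac M\lambda=\frac{4^J}{32\rho^2}\le n.\tag{6}$$

In (A1), (A3) and (A4), the center $c$, the classes, the query weights and the rounding shifts are fixed. Only $\pi$ is random. Let $\hat x$ minimize (2), and note that it does not depend on $\pi$. Define

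$$\phi_i(x)=\psi_i(x)-\psi_i(\hat x)-\langle\nabla\psi_i(\hat x),x-\hat x\rangle,\qquad \Phi_U=\frac1{|U|}\sum_{i\in U}\phi_i .$$

All these functions are $\lambda$-strongly convex and $M$-smooth, with minimum $0$ at $\hat x$. Replacing $\psi_i$ by $\phi_i$ does not change (3). Let

$$D_U(y,u)=\Phi_U(y)-\Phi_U(u)-\langle\nabla\Phi_U(u),y-u\rangle.$$

Call a quantity *$U$-free* if it is determined by $(\pi(i))_{i\notin U}$, and let $\mathbb E_U$ denote expectation given these values. The function $\Phi_U$ is itself $U$-free. We establish the following statements.

**(A1)** Let $u,y$ be $U$-free, and let $\alpha$ be weights on $U$ with $\sum\alpha_i=1$ and $\|\alpha\|\le1$. Then $\sum\alpha_i\phi_i(u)$ and $\sum\alpha_i\nabla\phi_i(u)$ have conditional means $\Phi_U(u)$ and $\nabla\Phi_U(u)$. The conditional variance of $\sum\alpha_i(\nabla\phi_i(u)-\nabla\phi_i(y))$ is at most $2M\|\alpha\|^2D_U(y,u)$. In particular, if $U'\subseteq U$ and $|U'|\ge n/2$, then

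$$\mathbb E_U\|\nabla\Phi_U(y)-\nabla\Phi_{U'}(y)\|^2\le\frac{4M}n\Phi_U(y).\tag{7}$$

**(A2)** Let $\Phi$ be any $\lambda$-strongly convex, $M$-smooth function with minimum $0$ at $\hat x$ and Bregman divergence $D$. Here $\lambda,M,\tau>0$ are arbitrary subject to $\eta=\tau^2/\lambda\le1/(2M)$. Put $E(s)=\Phi(y)+\frac\lambda2\|z-\hat x\|^2$ and $e=g-\nabla\Phi(x(s))$. Then

$$E(\mathrm{Step}_{\tau,\lambda}(s,g))\le(1-\tau)\big(E(s)-D(y,x(s))\big)-\tau\langle e,m(s)-\hat x\rangle+\eta\|e\|^2 .$$

**(A3)** Let $u,g$ be $U$-free, and let $S\subseteq U$ be a block with $|U\setminus S|\ge n/2$. The first component $y$ of $\mathrm{Run}_J((u,u),g)$, executed on $S$, satisfies

$$\mathbb E_U\Phi_{U\setminus S}(y)\le\frac9\rho\Phi_U(u)+\frac{2\rho^4}\lambda\|g-\nabla\Phi_U(u)\|^2 .$$

**(A4)** In iteration $t$, every $H$ satisfies

$$\mathbb E\|x_H-\hat x\|^2\le n\rho^{-|H|/2}\|c-\hat x\|^2+e^{-\ell}R_t^2 .$$

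In the last two statements, a query has size $b$ and $N=\ell^3\Sigma\sqrt b$. Both its weights and the event that it succeeds are independent of $\pi$.

**(A5)** Under Assumption 1, the query can be carried out with long messages in $\ell NB$ rounds, with failure probability at most $e^{-2\ell}$. The run may then continue at a different agent.

**(A6)** Under Assumptions 1 and 4, agent 1 can carry out the query with messages of $\max\{2p,p+n\}$ numbers in $2NB$ rounds, with failure probability at most $e^{-2\ell}$.

Statement (A6) uses random linear network coding [18], which was brought to dynamic networks in [19]. Agent 1 will generally receive too few packets to decode any gradient. It does not need to decode: under Assumption 3, $d$ linearly independent packets are as good as about $d$ samples.

## V. Conclusions and further work

When the placement of the functions is random and independent of the network, the factor multiplying $\sqrt\kappa$ on time-varying graphs drops from $\chi$ to $\sqrt\chi$, up to polylogarithmic factors. Zero-respecting methods cannot do better in the worst case.

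These are complexity results. The hidden factors are large, and we make no claim about practical performance. The linear systems in (A6) may be ill conditioned, so Theorem 2 counts real numbers and not bits. It remains open whether short messages suffice without Assumption 4, or with bounded precision.

## Appendix

A *window* is a set of $B$ consecutive rounds. We will use the following fact.

> **Cut property.** For every nonempty $Y\subsetneq\mathcal V$, every window contains an edge between $Y$ and its complement.

Otherwise (P1) and (P2) show that the product of the window's matrices fixes the indicator vector of $Y$, contradicting (P3).

A message forwarded by everyone who has it therefore reaches $\min\{N,n\}$ agents within $N$ windows. Moreover, a product over $\lceil\ln(2n)/(1-\delta)\rceil$ windows has no zero entry. So the message reaches all agents in $O(\ell B\chi)$ rounds. We call this a *flood*.

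We also use two standard tail bounds.

- A hypergeometric variable $X$ satisfies $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ [20].
- If $\Pi$ is an orthogonal projection of rank $d$ and $\varsigma$ is a uniform sign vector, then $\Pr(\|\Pi\varsigma\|^2\le d/2)\le2e^{-c_1d}$ for an absolute constant $c_1>0$. This is a case of the Hanson–Wright inequality [21].

### Proof of (A1)

Under $\mathbb E_U$, the functions held in $U$ are a uniformly random arrangement of a fixed collection. This gives the means.

Let $v_i$ be $\nabla\phi_i(u)-\nabla\phi_i(y)$ minus its average over $U$, and let $V=\mathbb E_U\|v_i\|^2$. Since $\sum_{i\in U}v_i=0$, we have $\mathbb E_U\langle v_i,v_j\rangle=-V/(|U|-1)$ for $i\ne j$. Also $\sum_{i\ne j}\alpha_i\alpha_j=1-\|\alpha\|^2\ge0$. Hence $\mathbb E_U\|\sum\alpha_iv_i\|^2\le\|\alpha\|^2V$.

For a convex $M$-smooth function, the squared difference of two gradients is at most $2M$ times the Bregman divergence. Thus $V\le2MD_U(y,u)$. For (7), take $u=\hat x$ and uniform weights on $U'$. ∎

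### Proof of (A2)

Translate so that $\hat x=0$. Write $x=x(s)$ and $m=m(s)$, and let $(y^+,z^+)$ be the new state. We have $m=(1-\tau)z+\tau x$ and $\tau m=\tau x+(1-\tau)(x-y)$. Convexity of the squared norm, strong convexity and smoothness give, respectively,

$$\tfrac\lambda2\|z^+\|^2\le(1-\tau)\tfrac\lambda2\|z\|^2+\tau\tfrac\lambda2\|x\|^2-\tau\langle\nabla\Phi(x)+e,m\rangle+\tfrac\eta2\|g\|^2,$$

$$-\tau\langle\nabla\Phi(x),m\rangle\le(1-\tau)\big(\Phi(y)-D(y,x)\big)-\Phi(x)-\tau\tfrac\lambda2\|x\|^2,$$

$$\Phi(y^+)\le\Phi(x)-\tfrac{3\eta}4\|g\|^2+\eta\langle e,g\rangle\le\Phi(x)-\tfrac\eta2\|g\|^2+\eta\|e\|^2 .$$

Adding the three inequalities proves the claim. ∎

### Proof of (A3)

Translate so that $\hat x=0$. Put $\theta=1/\rho$ and $\eta=\tau^2/\lambda=1/(32M)$, and let $E_U(s)=\Phi_U(y)+\frac\lambda2\|z\|^2$. Define

$$\nu_j=\tfrac\tau2(2-2\theta)^j,\qquad a_j=\frac1{1+\nu_j},\qquad \beta_j=4^j\rho^2\eta .$$

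Since $J\theta\le1/2$, we have $2^j\tau/4\le\nu_j\le2^j\tau/2$ for $j\le J$. Hence $\theta\le a_j\le1$ and $a_J\le4\theta$.

We prove by induction that there are constants $\gamma_j\in[0,2^j\tau]$ with the following property. Let $s,g$ be $U$-free and put $e=g-\nabla\Phi_U(y)$. Let $U^+$ be $U$ without the classes used by $s^+=\mathrm{Run}_j(s,g)$, with $|U^+|\ge n/2$. Then

$$\mathbb E_UE_{U^+}(s^+)\le a_jE_U(s)-\gamma_j\langle e,m(s)\rangle+\beta_j\|e\|^2.\tag{8}$$

*Effect of one query.* Let $U'\subseteq U$ and let $u$ be $U'$-free. Suppose that $\mathrm{Query}_b(u,y)$ uses a class in $U'$ whose removal leaves $U''$. The new gradient error is

$$e''=g+\mathrm{Query}_b(u,y)-\nabla\Phi_{U''}(u)=e+\zeta+\xi,$$

where

$$\zeta=\nabla\Phi_U(y)-\nabla\Phi_{U''}(y),\qquad \xi=\mathrm{Query}_b(u,y)-\big(\nabla\Phi_{U''}(u)-\nabla\Phi_{U''}(y)\big).$$

By (A1), $\mathbb E_U\zeta=0$ and $\mathbb E_{U'}\xi=0$. Applying (A1) to both terms of $\xi$, and using $b\le n/2$,

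$$\mathbb E_U\|\zeta\|^2\le\frac{4M}nE_U(s),\qquad \mathbb E_{U'}\|\xi\|^2\le\frac{8M}bD_{U'}(y,u).\tag{9}$$

Consequently

$$\mathbb E_U\|e''\|^2\le\|e\|^2+2\mathbb E_U\|\zeta\|^2+\frac{16M}b\,\mathbb E_UD_{U'}(y,u).\tag{10}$$

*Base case.* Take $U'=U$, $u=x(s)$ and $b=1$. Apply (A2) to $\Phi_{U''}$ and take expectations. Since $16M\eta=1/2\le1-\tau$, the negative divergence term in (A2) absorbs the one from (10). The coefficient of $E_U(s)$ is at most $1-\tau+1/(4n)\le a_0$. Thus (8) holds with $\gamma_0=\tau$.

*Induction step.* Let $j<J$ and use the notation of (4). Let $U'$ be the set remaining after the first call, so that $s'$ and $s''$ are $U'$-free. Put

$$\Delta=D_{U'}(y,y'')+\tfrac\lambda2\|z-z''\|^2 .$$

This is the Bregman divergence of $E_{U'}$ between $s$ and $s''$. Expanding $E_{U'}(s')$ and $E_{U'}(s)$ around $s''$, and using (A1), gives

$$\mathbb E_UE_{U''}(s'')=\mathbb E_UE_{U'}(s'')\le(1-\theta)\mathbb E_UE_{U'}(s')+\theta E_U(s)-\theta\,\mathbb E_U\Delta.\tag{11}$$

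Since $\zeta$ and $\xi$ are centered,

$$\mathbb E_U\langle e'',m(s'')\rangle=\langle e,m(s)\rangle+\mathbb E_U\langle e+\zeta,\ m(s'')-m(s)\rangle .$$

Strong convexity gives $\|m(s'')-m(s)\|^2\le2\Delta/\lambda$. As $\gamma_j^2/(\theta^2\lambda)\le\beta_j$, Young's inequality yields

$$\gamma_j|\langle e+\zeta,\ m(s'')-m(s)\rangle|\le\tfrac{\theta^2}2\Delta+\beta_j\|e+\zeta\|^2.\tag{12}$$

Apply (8) to the second call and insert (10)–(12). For $b=4^j\rho^4$ we have $16M\beta_j/b=\theta^2/2$. The total coefficient of $\mathbb E_U\Delta$ is therefore at most $\theta^2-a_j\theta\le0$. So the expected final energy is at most

$$a_j\big[(1-\theta)\mathbb E_UE_{U'}(s')+\theta E_U(s)\big]-\gamma_j\langle e,m(s)\rangle+2\beta_j\|e\|^2+3\beta_j\mathbb E_U\|\zeta\|^2 .$$

Now apply (8) to the first call. The linear term has coefficient $\gamma_{j+1}=\gamma_j(1+a_j(1-\theta))\le2\gamma_j$. The coefficient of $\|e\|^2$ is at most $3\beta_j\le\beta_{j+1}$. By (9), the coefficient of $E_U(s)$ is at most

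$$\frac{1+\theta\nu_j}{(1+\nu_j)^2}+\frac{4^j\rho^2}n\le\frac1{1+(2-\theta)\nu_j}+\frac{4^j\rho^2}n .$$

This is at most $a_{j+1}$, because

$$a_{j+1}-\frac1{1+(2-\theta)\nu_j}\ge\frac{\theta\nu_j}{(1+2\nu_j)^2}\ge\frac{2^j\tau}{4\rho^3}\ge\frac{4^j\rho^2}n,$$

where the last step uses $n\ge4\rho^44^J$. This proves (8).

Finally, take $j=J$ and $s=(u,u)$. Then $E_U(s)\le2\Phi_U(u)$, $\gamma_J\le\rho$ and $\beta_J=\rho^4/\lambda$. The bound $\rho\|e\|\|u\|\le\Phi_U(u)/\rho+\rho^3\|e\|^2/(2\lambda)$ completes the proof. ∎

### Proof of (A4)

For $|H|=r$, let $\bar U_H=U_H\setminus\bigcup_{q\in H}S_{r,q}$, and let $\bar U_\emptyset=\mathcal V$. For $q\in H$ we have $\bar U_{H\setminus q}=U_H\cup P_q$. We show by induction that $x_H$ is $\bar U_H$-free, and we bound

$$\varepsilon_r=\max_{|H|=r}\mathbb E\,\Phi_{\bar U_H}(x_H).$$

Each agent's coefficients in (5) sum to one, and $\sum_i\nabla\psi_i(\hat x)=0$. We may therefore replace $\psi_i$ by $\phi_i$ in the average of the $g_i$. This gives

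$$\frac1n\sum_ig_i=\nabla\Phi_{U_H}(x_{H\setminus q^*})+\sum_{q\in H}\frac{|\bar U_{H\setminus q}|}n\big(\nabla\Phi_{\bar U_{H\setminus q}}-\nabla\Phi_{U_H}\big)(x_{H\setminus q}).$$

The right side is $U_H$-free, and so is $x_{H\setminus q^*}$. Hence (A3) applies with $U=U_H$, and $x_H$ is $\bar U_H$-free.

Each $x_{H\setminus q}$ is $\bar U_{H\setminus q}$-free, so (7) bounds every term of the last sum. With $h=e^{-3\ell}\lambda R_t$,

$$\mathbb E\|g_H-\nabla\Phi_{U_H}(x_{H\setminus q^*})\|^2\le\frac{8MQ^2}n\varepsilon_{r-1}+2ph^2 .$$

By (A1), if a point is $U$-free, then the expected value of $\Phi_U$ at that point does not change when $U$ is replaced by a subset. Thus (A3) and (6) give

$$\varepsilon_r\le\Big(\frac9\rho+\frac{16\rho^4Q^2M}{\lambda n}\Big)\varepsilon_{r-1}+\frac{4\rho^4ph^2}\lambda\le\frac{10}\rho\varepsilon_{r-1}+\frac{4\rho^4ph^2}\lambda .$$

Since $\rho\ge100$, it follows that $\varepsilon_r\le\rho^{-r/2}\varepsilon_0+5\rho^4ph^2/\lambda$. To conclude, use $\varepsilon_0\le\frac M2\|c-\hat x\|^2$, $\Phi_U(x)\ge\frac\lambda2\|x-\hat x\|^2$, $M/\lambda\le n$ and $\rho\le e^\ell$. ∎

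### Proof of (A5)

By (6), $\ell^3b\le N\le n$. The class $S$ is a uniform subset of density at least $\sqrt b/(8\Sigma)$.

At the start of the query, a nonempty set of *leaders* each hold a version of the run. Initially agent 1 is the only leader. The agents proceed as follows.

- Every agent follows the leader of smallest index it has heard of. It forwards that leader's version and discards everything that belongs to other leaders.
- An agent in $S$ computes the gradient difference requested by the leader it follows. We call this its *reply*.
- Among the replies heard for its leader, every agent keeps and forwards the $b$ with the smallest sender indices, or all of them if there are fewer.

After $\ell N$ windows, the agents that hold $b$ replies become the new leaders. Each continues its version with weights $1/b$.

We show that a new leader exists. Let $v$ be the leader of smallest index, whose messages are never displaced by those of another leader. Let $I_j$ be the set reached from $v$ after $jN$ windows. Since $2^\ell>n$, some $j<\ell$ has $|I_{j+1}|\le2|I_j|$.

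During the next $N$ windows, every agent in $I_j$ reaches at least $N$ agents, all of them in $I_{j+1}$. By double counting, some agent $v'$ is reached from at least $N/2$ agents of $I_j$. These agents are determined by $v$ and the graphs. The expected number of them in $S$ is at least $\ell^3b/16$.

By the tail bound and a union bound over $v$, at least $b$ of them lie in $S$, except with probability $ne^{-\ell^3/128}\le e^{-2\ell}$. In that case $v'$ ends with $b$ replies.

After the last query of a run, the result of the leader of smallest index is flooded. Every selection above depends only on indices, classes and graphs. Hence the weights in the surviving version do not depend on $\pi$. ∎

### Proof of (A6)

We start at an even round. An agent is *informed* once it knows $(u,y)$, and initially only agent 1 is. In even rounds, informed agents broadcast $(u,y)$. When an agent $i\in S$ becomes informed, it stores the *source packet*

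$$\big(\mathbf e_i,\ \nabla\psi_i(u)-\nabla\psi_i(y)\big)\in\mathbb R^n\times\mathbb R^p ,$$

where $\mathbf e_i$ is the $i$th unit vector. In odd rounds, every agent broadcasts a combination of its stored packets with independent standard Gaussian coefficients, and stores the packets it receives.

The first part of a packet, its *header*, lists the weights with which the gradient differences appear in the second part. Let $\Pi$ be the orthogonal projection onto the span of the headers held by agent 1 after $2NB$ rounds. Agent 1 can form (3) with

$$\alpha=\Pi\mathbf 1/\|\Pi\mathbf 1\|^2,\qquad \mathbf 1^T\alpha=1,\qquad \|\alpha\|^2=1/\|\Pi\mathbf 1\|^2 .$$

The headers do not depend on $\pi$. It remains to show that $\|\Pi\mathbf 1\|^2\ge b$. Put $d=\lceil\ell^{3/2}\rceil b$.

*Many agents reach agent 1, even after deletions.* A *transmission* is a pair consisting of an agent and an odd round. Fix a set $Z$ of fewer than $d$ transmissions. Divide time into $N$ periods of $2B$ rounds.

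Let $X_j$ consist of agent 1 and all agents with a time-respecting path of transmissions to agent 1 that avoids $Z$ and starts in period $j$ or later, at a time when the starting agent is informed. Then $X_1\supseteq\dots\supseteq X_{N+1}=\{1\}$, and these sets do not depend on $S$.

Suppose $X_1\ne\mathcal V$, and let period $j$ contain no transmission of $Z$. Let $Y$ be the set of agents in $X_{j+1}$ that are informed at the start of this period. It contains agent 1. By the cut property and Assumption 4, some $i\in Y$ and $v\notin Y$ are adjacent during an even round of the period and the following odd round. So $v$ is informed after the even round and transmits to $i$ in the odd round. Hence $v\in X_j$.

Since $v\notin Y$, either $v\in X_j\setminus X_{j+1}$, or $v$ became informed in period $j$. For a given agent, each alternative occurs for at most one $j$. In all cases, therefore,

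$$|X_1|\ge\min\{n,(N-d)/2\}\ge N/4 .$$

The expected size of $X_1\cap S$ is at least $\ell^3b/32\ge2d$. There are at most $(2nBN)^d\le e^{\ell d}$ choices of $Z$. So, except with probability $e^{\ell d-\ell^3b/256}\le e^{-3\ell}$, we have $|X_1\cap S|\ge d$ for every $Z$.

*The rank is at least $d$.* On this event, deleting fewer than $d$ sources and transmissions cannot separate all sources from agent 1. Give sources and transmissions unit capacity, and storage infinite capacity. By max-flow min-cut, there are $d$ paths from distinct sources to agent 1 that share no transmission.

Some choice of coefficients in $\{0,1\}$ forwards the source packets along these paths. Hence a $d\times d$ minor of agent 1's header matrix is a nonzero polynomial in the coefficients. Thus $\operatorname{rank}\Pi\ge d$ almost surely.

*Rank gives small weights.* Negating all coefficients applied to the source packet of agent $i$ preserves their distribution. It reflects the range of $\Pi$ in the $i$th coordinate. Therefore, given $S$, the pair $(\operatorname{rank}\Pi,\|\Pi\mathbf 1\|)$ has the same law as $(\operatorname{rank}\Pi,\|\Pi\varsigma\|)$, where $\varsigma$ is an independent uniform sign vector.

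By the Hanson–Wright bound, $\|\Pi\mathbf 1\|^2\ge d/2\ge b$, except with a further probability $2e^{-c_1d}\le e^{-3\ell}$. ∎

### Proof of Theorem 1

*An ideal trajectory.* Let $F_\lambda(c)$ be the optimal value of (2). This Moreau envelope is $\lambda$-smooth and $\mu'$-strongly convex. Its minimizer is $x^\star$ and its gradient is $\lambda(c-\hat x)$. If $\tau>1/8$, take instead $F_\lambda=F$ and $\hat x=c-\nabla F(c)/L$, which have the same properties.

Consider Algorithm 1 with $x_{\{1,\dots,Q\}}$ replaced by $\hat x$, and with the same rounding shifts in step 3. This trajectory depends only on $F$ and those shifts. Let

$$E_t=F_\lambda(y_t)-F_\lambda(x^\star)+\tfrac{\mu'}2\|z_t-x^\star\|^2.$$

The gradient error due to rounding satisfies $\|e\|\le\lambda\sigma R_t/2$. Apply (A2) with $(\sigma,\mu',\lambda)$ in place of $(\tau,\lambda,M)$. Since $\|m(s_t)-x^\star\|^2\le2E_t/\mu'$ and $\mu'=2\lambda\sigma^2$,

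$$E_{t+1}\le\Big(1-\frac\sigma2\Big)E_t+\frac{2\sigma}{\mu'}\|e\|^2\le\Big(1-\frac\sigma2\Big)E_t+\frac\sigma4\lambda R_t^2 .$$

As $E_0\le\lambda R_0^2$, induction gives $E_t\le\lambda R_t^2$. Hence $y_t$, $z_t$ and $c$ lie within $R_t/\sigma$ of $x^\star$. It follows that $\|y_K-x^\star\|\le\epsilon R_0$ and

$$\|c-\hat x\|=\|\nabla F_\lambda(c)\|/\lambda\le R_t/\sigma\le2\sqrt\kappa R_t .\tag{13}$$

*The algorithm follows it.* If $\tau>1/8$, the two trajectories coincide. Otherwise, run step 2 from the ideal center of iteration $t$, which is independent of $\pi$. There are at most $2^{Q+J+1}$ queries, so they all succeed except with probability $e^{-\ell}$.

Condition on their success and their weights. The permutation remains uniform, so (A4) and (13) give

$$\mathbb E\|x_{\{1,\dots,Q\}}-\hat x\|^2\le5n\kappa e^{-\ell}R_t^2 .$$

The two points are therefore rounded differently with probability at most $2p\sqrt{5n\kappa}\,e^{-\ell/2}/\sigma\le e^{-\ell/3}$. By a union bound over the first iteration in which the trajectories differ, they coincide except with probability $2Ke^{-\ell/3}\le\omega/2$.

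*Cost.* Averages are computed exactly by flooding all summands. Sets $H$ of equal size are averaged together, and runs on the same block are executed together using (A5). Messages then contain $O(n2^Q)$ vectors.

One iteration needs $O(Q^2)$ floods and at most $\ell^4\Sigma^2B\le\rho^4\chi B$ rounds for queries. Maximality of $J$ gives $\lambda\le256L\rho^{12}/\chi$, and hence

$$K\le\rho^{O(1)}\big(1+\sqrt{\kappa/\chi}\big)\ln(1/\epsilon).\tag{14}$$

Multiplying these bounds, with $\rho=\ell$, proves the theorem. ∎

### Proof of Theorem 2

Agent 1 executes the runs one after another using (A6). There are fewer than $2^Q=e^{O(\sqrt\ell)}$ runs per iteration. Each flood carries one vector of $\mathbb R^p$, one scalar, or the $n$ class labels. By (14) and the preceding proof, it suffices to produce each rounded average in $O(\ell B\chi)$ rounds with short messages.

*Case $\chi=n$.* Let every agent start with its summand as a source packet, and exchange coded packets in every round for $2n$ windows. Deleting fewer than $n$ sources and transmissions leaves one source and $n$ windows untouched. By the cut property, that source still reaches agent 1. As in (A6), agent 1 obtains rank $n$ almost surely, and it computes the average exactly.

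*Case $\chi=1/(1-\delta)$.* Mixing with the matrices $W(k)$ for $T$ windows preserves averages and contracts disagreement by $e^{-T/\chi}$. As in [3], the agents keep dual variables $v_i$ with $\sum_iv_i=0$, initially zero.

At the start of iteration $t$, with center $c_t$, they mix the vectors $\nabla f_{\pi(i)}(c_t)-v_i$ for $\lceil\chi\rceil$ windows. Each agent then resets $v_i$ so that $\nabla f_{\pi(i)}(c_t)-v_i$ equals its mixed value. This preserves $\sum_iv_i=0$. The norm $A_t$ of the stacked mixed values satisfies $A_0\le\sqrt n\mu R_0$ and

$$A_t\le\sqrt n\,\|\nabla F(c_t)\|+\tfrac12\big(A_{t-1}+\sqrt nL\|c_t-c_{t-1}\|\big).$$

Along the ideal trajectory, this gives $A_t=O(\sqrt nLR_t/\sigma)$.

To average the $g_i$, the agents mix $g_i-v_i$ for $\lceil9\ell\chi\rceil$ windows, and agent 1 rounds its own value. We compare this with the execution that uses exact averages and the same random choices.

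In that execution, (A4), (13) and Markov's inequality show that all $\|x_H-c_t\|$ are at most $e^{2\ell}R_t$, except with probability $e^{-\ell}$. Each agent's coefficients in (5) sum to one, and their absolute values sum to at most two. So the stacked vector $(g_i-v_i)_i$ has norm at most

$$A_t+2\sqrt nMe^{2\ell}R_t\le e^{3\ell}\lambda R_t .$$

As long as the two executions agree, agent 1's value is within $e^{-6\ell}\lambda R_t$ of the exact average. It is rounded differently with probability at most $\sqrt p\,e^{-3\ell}$. When $\tau>1/8$, the same argument applies to the single average $\nabla F(c_t)$ and the rounding in step 3.

Summing over all averages and iterations adds at most $2Ke^{-\ell}\le\omega/2$ to the failure probability. ∎

### Proof of Theorem 3

We combine a moving bottleneck, in the spirit of [4], [7], with the usual splitting of Nesterov's function [1], [22].

*The graphs.* Write $n=4m$. Let $T_a$ be the tree that contains the path $a,a+1,a+2$, with all smaller agents attached to $a$ and all larger agents attached to $a+2$. Give the two path edges weight $1/4$ and the other edges weight $1/(4n)$. Weighted degrees are at most $1/2$, so the Laplacian satisfies $0\preceq\mathcal L_a\preceq I$. Bounding each leaf through its neighbor gives

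$$\sum_i(x_i-x_{a+1})^2\le8n\,x^T\mathcal L_ax\qquad\text{for all }x\in\mathbb R^n .$$

Thus $I-\mathcal L_a$ contracts disagreement by $1-1/(8n)$.

A *sweep* uses $a=m,m+2,\dots,3m-2$ in this order. Each tree is present for two rounds and is followed by $2\lceil B/2\rceil-2$ rounds without edges. Sweeps repeat forever, and each lasts at least $nB/4$ rounds. Every window contains a round with a tree, so Assumptions 1 and 4 hold.

In two rounds of $T_a$, information confined to $\{1,\dots,a\}$ stays in $\{1,\dots,a+2\}$. Hence information created during a sweep in the first quarter of the agents cannot reach the last quarter during that sweep.

*The functions.* Let $L'=(L-\mu)/2$, and let $\vartheta\in(0,1)$ solve $(1-\vartheta)^2/\vartheta=n\mu/L'$. For $x\in\mathbb R^p$, with the convention $x_0=1$, define

$$\varphi_j(x)=(x_j-x_{j+1})^2\quad(0\le j<p),\qquad \varphi_p(x)=(1-\vartheta)x_p^2 .$$

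Let $f_j=\frac\mu2\|x\|^2$ for $j\ge3$, and let

$$f_1=\frac\mu2\|x\|^2+\frac{L'}2\sum_{j\text{ even}}\varphi_j,\qquad f_2=\frac\mu2\|x\|^2+\frac{L'}2\sum_{j\text{ odd}}\varphi_j .$$

These functions are $L$-smooth and $\mu$-strongly convex, and $R_0<\kappa$. The optimality conditions give $x_j^\star=\vartheta^j$. The equation for $\vartheta$ reads $2\sinh(\frac12\ln(1/\vartheta))=\sqrt{2n/(\kappa-1)}$, so

$$\Omega(\kappa^{-1/2})\le\ln(1/\vartheta)\le\min\{2\sqrt{n/\kappa},\ \ln(3n)\}.\tag{15}$$

Choose $p=\lfloor\ln(1/(\kappa\epsilon))/\ln(1/\vartheta)\rfloor$. Then $p\ge8$ and $x_p^\star>\epsilon R_0$. An accurate output must therefore have a nonzero last coordinate.

*Counting sweeps.* With probability at least $1/8$, one of $f_1,f_2$ is placed in the first quarter and the other in the last. Their Hessians are block diagonal. So, with either oracle, coordinate $j+1$ can first become nonzero only at the holder of $\varphi_j$. For $j\ge1$, that agent must already have seen a nonzero coordinate $j$.

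New coordinates thus appear alternately in the two quarters, and at most two appear per sweep. The method needs at least $(p/2-1)nB/4$ rounds. Together with (15) and $\chi=n$, this proves (a).

For (b), give $f_1$ to the whole first quarter, $f_2$ to the whole last quarter, and $\frac\mu2\|x\|^2$ to all other agents. The argument is unchanged, with $4$ in place of $n$ in the equation for $\vartheta$. Then $\ln(1/\vartheta)\le4/\sqrt\kappa$, which gives the bound. ∎
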